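# Three comparisons suffice: A short proof of the oracle properties of the information-based LASSO for GMM with many moments

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C13, C36

*Keywords:* Adaptive penalty; GMM; Many moments; Moment selection; Oracle properties

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Cheng and Liao (2015), the asymptotic normality of a penalized GMM estimator with a diverging number $k_n$ of possibly invalid moments. The rate of convergence and super efficiency are proved along the way. We compare the criterion at the estimator with its value at three points: (i) the true parameter; (ii) the estimator with some coordinates set to zero; (iii) the minimizer of a linearized oracle criterion. We keep the original assumptions and make explicit three conditions on which the original proof relies: a Jacobian that is Lipschitz at the true value, an interior true value, and a central limit theorem in a direction determined by the weighting matrix. For a non-random weighting matrix, the last condition is part of the original assumptions, and one rate condition can also be dropped. This relaxes $k_n=o(n^{1/3})$ to $k_n=o(n^{1/2})$ in nonlinear models whose empirical process rates are $\sqrt{k_n/n}$.

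## 1. Introduction

A researcher with many candidate moment conditions would like to keep those that are valid and informative, without paying for the selection in asymptotic variance. Cheng and Liao (2015), hereafter CL, achieve this by giving each doubtful moment a slackness parameter and penalizing these parameters with adaptive $\ell_1$ weights. Their main result, Theorem 3.3, is the asymptotic normality of the resulting penalized GMM (P-GMM) estimator. It allows for a diverging number of moments, non-smooth sample moments and dependent data. Its proof and the supporting results occupy displays (A.6)–(A.94) of their appendix.

This paper replaces that argument with three applications of the inequality that defines the estimator. The first gives the rate of convergence, and the second gives super efficiency. The third, combined with one identity for a difference of squares, shows that the estimator is within $o_p(n^{-1/2})$ of a linear statistic. The nonlinear and linear parts of the theorem are proved together. We use no first-order conditions and no perturbation sequences, and we invoke no result of CL.

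The assumptions are those of CL, with three points made explicit. First, their Assumption 3.2(iv) is read as a Lipschitz condition, which is how they use it. Second, the true value is interior to the parameter space. Third, the central limit theorem (CLT) must apply in a direction that depends on the weighting matrix. The original proof relies on all three, and Section 4 shows that the theorem can fail without the second or the third. Our linear expansion holds in Euclidean norm for any random weighting matrix with eigenvalues bounded away from zero and infinity, so the CLT condition is necessary as well as sufficient. For a non-random weighting matrix, we also remove the condition that limits nonlinear models to $o(n^{1/3})$ moments.

The ingredients have a long history. Comparison with the true value is the usual first step in LASSO theory (Bühlmann and van de Geer, 2011), and it also opens the rate argument of CL. Proving sparsity by setting coordinates to zero follows Fan and Li (2001) and Huang et al. (2008). The closest antecedent of our third comparison is the proof of Theorem 3.3 of Pakes and Pollard (1989), which uses the minimizer of a linearized criterion when the number of moments is fixed. Absorbing a small quadratic error into the leading term is familiar from Sherman (1993) and Newey and McFadden (1994, Section 7). Our contribution is to arrange these ideas so that they work with a diverging number of moments and parameters. They then replace the perturbation method of Shen (1997) that CL employ.

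Among related estimators, Liao (2013) brings the adaptive LASSO of Zou (2006) to a fixed number of moments. Caner et al. (2018) study an adaptive elastic net, Chang et al. (2021) study penalized empirical likelihood, and Lee and Wang (2025) adapt the P-GMM estimator to tests of forecast rationality. We know of no earlier simplification of the proof in the generality of CL.

Section 2 defines the estimator and outlines the argument. Section 3 states the assumptions and results. Section 4 gives two counterexamples, and Section 5 concludes. The Appendix contains the proofs.

Throughout, $C$ is a finite positive constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\rho_{\min}$ and $\rho_{\max}$ for extreme eigenvalues. Symmetric matrices are ordered in the positive semi-definite sense, and "w.p.a.1" means with probability approaching one. For a positive random $Y_n$, $X_n=O_p(Y_n)$ means $X_n/Y_n=O_p(1)$, and similarly for $o_p$.

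## 2. The GMM shrinkage estimator

### 2.1. Moment conditions and slackness parameters

Let $\{Z_i\}$ be stationary and let $m(Z,\theta)\in R^{k_n}$ be a vector of moment functions, where $\theta\in\Theta\subset R^{d_\theta}$ and $d_\theta$ is fixed. Define

$$\overline m(\theta)\equiv\mathbb E[m(Z,\theta)],\qquad \overline m_n(\theta)\equiv\frac1n\sum_{i=1}^n m(Z_i,\theta),\qquad \upsilon_n(\theta)\equiv\overline m_n(\theta)-\overline m(\theta).$$

A set used as a subscript selects coordinates. The first $k_0$ moments, with $k_0$ fixed, form a set $S$ known to satisfy $\overline m_S(\theta_o)=0$. The others form the doubtful set $D$, whose slackness parameters have true value $\beta_o\equiv\overline m_D(\theta_o)$. As in CL, $\max_{\ell\in D}|\beta_{o,\ell}|\le C$.

The set $D$ is partitioned into the valid and relevant moments $A$, the valid but redundant moments $B_0$, and the invalid moments $B_1$. Thus $\beta_{o,\ell}\neq0$ exactly when $\ell\in B_1$. Let $B\equiv B_0\cup B_1$.

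### 2.2. Penalized GMM estimation

For $\alpha=(\theta',\beta')'$, let $\overline g_n(\alpha)\equiv\overline m_n(\theta)-(\mathbf 0_{k_0}',\beta')'$. The P-GMM estimator is any measurable solution

$$\widehat\alpha_n\in\arg\min_{\alpha\in\Lambda_n}\Big[\overline g_n(\alpha)'W_n\overline g_n(\alpha)+\sum_{\ell\in D}q_\ell|\beta_\ell|\Big],\qquad q_\ell\equiv\lambda_n\omega_{n,\ell}\ge0. \tag{2.1}$$

Here $W_n$ is symmetric and possibly random, and $\Lambda_n=\Theta\times\prod_{\ell\in D}\mathcal B_\ell$ is a product set containing $\alpha_o$. CL build the weights $\omega_{n,\ell}$ from preliminary measures of validity and relevance. We allow any data-dependent weights that satisfy the conditions of Section 3. The selected set is $\widehat A_n\equiv\{\ell\in D:\widehat\beta_{n,\ell}=0\}$.

### 2.3. Outline of the argument

Let $\Gamma_\ell(\theta)\equiv\partial\overline m_\ell(\theta)/\partial\theta'$, $G\equiv\partial\overline m(\theta_o)/\partial\theta'$ and $\alpha_B\equiv(\theta',\beta_B')'$. When $\beta_A$ is held at zero, the Jacobian of the population moments with respect to $\alpha_B$ at the true value is $\Gamma_\alpha\equiv[\,G,\ -E_B\,]$, where $E_B$ collects the columns of $I_{k_n}$ indexed by $B$. Define the *linearized oracle* $\widetilde\alpha_n$ by $\widetilde\beta_{A,n}\equiv0$ and

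$$\widetilde\alpha_{B,n}\equiv\alpha_{B,o}-M_n\overline g_n(\alpha_o),\qquad M_n\equiv(\Gamma_\alpha'W_n\Gamma_\alpha)^{-1}\Gamma_\alpha'W_n. \tag{2.2}$$

We evaluate the criterion in (2.1) at three points.

| Point | What the comparison yields |
|---|---|
| $\alpha_o$ | rate of convergence |
| $\widehat\alpha_n$ with $\widehat\beta_{A,n}$ replaced by $0$ | super efficiency |
| $\widetilde\alpha_n$ | linear expansion |

With many moments, the residual of the linearized problem is of larger order than $n^{-1/2}$. The third comparison is therefore arranged so that this residual multiplies only the *difference* between the linearization errors at $\widehat\theta_n$ and $\widetilde\theta_n$. Stochastic equicontinuity controls exactly that difference.

## 3. Asymptotic theory

Assumptions 3.1–3.8 and Theorems 3.2 and 3.3 carry the same numbers as in CL. Throughout, $\tau_n\to0$ is a sequence of positive constants with $n^{-1/2}=O(\tau_n)$, and $b_n\equiv\|q_{B_1}\|$.

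### 3.1. Rate of convergence

**Assumption 3.1.** (i) $\overline m_S$ is continuous, and $\inf_{\theta\in\Theta:\|\theta-\theta_o\|\ge\varepsilon}\|\overline m_S(\theta)\|>\delta_\varepsilon>0$ for each $\varepsilon>0$;

(ii) $\sup_{\theta\in\Theta}\|\upsilon_n(\theta)\|=o_p(1)$;

(iii) $C^{-1}\le\rho_{\min}(W_n)\le\rho_{\max}(W_n)\le C$ w.p.a.1;

(iv) $\sum_{\ell\in B_1}q_\ell=o_p(1)$.

**Assumption 3.2.** For a fixed ball $\mathcal N$ centered at $\theta_o$:

(i) $\sup_{\theta\in\mathcal N}\|\upsilon_n(\theta)\|=O_p(\tau_n)$;

(ii) $\overline m$ is continuously differentiable on $\mathcal N$;

(iii) $\rho_{\min}(G_S'G_S)\ge C^{-1}$ and $\|G\|\le C$, where $G_S$ consists of the rows of $G$ in $S$;

(iv) $\max_{\ell\le k_n}\|\Gamma_\ell(\theta)-\Gamma_\ell(\theta_o)\|\le C\|\theta-\theta_o\|$ on $\mathcal N$;

(v) $\sqrt{k_n}\,(b_n+\tau_n)=o_p(1)$.

CL bound the norm of the full Jacobian in (iii), which is equivalent to bounding $\|G\|$. They print (iv) as a bound $C\delta_2$ on a ball of radius $\delta_2$, and apply it for all small radii in their (A.15) and (A.26). We state it in the form in which it is applied. The next assumption is their alternative for linear models.

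**Assumption 3.3.** (i) $\|\upsilon_n(\theta_o)\|=O_p(\tau_n)$;

(ii) w.p.a.1, $C^{-1}\|\alpha-\alpha_o\|\le\|\overline g_n(\alpha)-\overline g_n(\alpha_o)\|\le C\|\alpha-\alpha_o\|$ for all $\alpha\in\Lambda_n$.

**Lemma 3.1.** *Suppose that either* (a) *Assumptions 3.1 and 3.2 hold, or* (b) *Assumptions 3.1(iii) and 3.3 hold. Then*

$$\|\overline g_n(\widehat\alpha_n)\|+\|\widehat\alpha_n-\alpha_o\|=O_p(\tau_n+b_n).$$

### 3.2. Super efficiency

**Assumption 3.4.** (i) $b_n=O_p(\tau_n)$; (ii) $\tau_n/\min_{\ell\in A}q_\ell=o_p(1)$.

**Theorem 3.2.** *Under Assumption 3.4 and either set of conditions in Lemma 3.1,* $\Pr(\widehat\beta_{A,n}=0)\to1$.

### 3.3. Asymptotic normality

Let $\Omega_n\equiv n\operatorname{Var}[\overline g_n(\alpha_o)]$ and $\zeta_n\equiv\sqrt n\,\Omega_n^{-1/2}\overline g_n(\alpha_o)$.

**Assumption 3.5.** There are positive constants $\varsigma_n\to0$ and $\delta_n\to0$, with $\delta_n/\tau_n\to\infty$, such that

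$$\sup_{\|\theta_1-\theta_o\|\le\delta_n,\ \|\theta_2-\theta_o\|\le\delta_n}\frac{\|\upsilon_n(\theta_1)-\upsilon_n(\theta_2)\|}{n^{-1/2}+\|\theta_1-\theta_2\|}=O_p(\varsigma_n).$$

**Assumption 3.6.** (i) $a_n'\zeta_n\to_dN(0,1)$ for every non-random sequence of unit vectors $a_n\in R^{k_n}$;

(ii) $C^{-1}\le\rho_{\min}(\Omega_n)\le\rho_{\max}(\Omega_n)\le C$;

(iii) $\rho_{\min}(\Gamma_\alpha'\Gamma_\alpha)\ge C^{-1}$.

**Assumption 3.7.** $\|q_B\|=o_p(n^{-1/2})$.

**Assumption 3.8.** $\overline m(\theta_1)-\overline m(\theta_2)=G(\theta_1-\theta_2)$ for all $\theta_1,\theta_2\in\Theta$.

We call $\alpha_o$ *interior* if $\Lambda_n$ contains a ball around $\alpha_o$ whose radius, divided by $\tau_n$, diverges. This holds when $\theta_o$ is interior to $\Theta$ and $\beta$ is unrestricted. We use it only to ensure that $\widetilde\alpha_n\in\Lambda_n$ w.p.a.1. Define

$$\Sigma_n\equiv M_n\Omega_nM_n',\qquad U_n\equiv\Omega_n^{1/2}M_n'\Sigma_n^{-1/2}.$$

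Then $\Sigma_n$ is the sandwich matrix of CL. Since $U_n'U_n=I$, the matrix $U_n$ maps unit vectors to unit vectors.

**Theorem 3.3.** *Suppose that $\alpha_o$ is interior, that Assumptions 3.4, 3.5, 3.6(ii)–(iii) and 3.7 hold, and that $\varsigma_n\tau_n=o(n^{-1/2})$. Suppose also one of the following:*

(a) *Assumptions 3.1 and 3.2 hold and $\sqrt{k_n}\,\tau_n^2=o(n^{-1/2})$;*

(b) *Assumptions 3.1(iii), 3.3 and 3.8 hold;*

(c) *Assumptions 3.1 and 3.2 hold and $W_n$ is non-random.*

*Then*

$$\big\|\sqrt n\,\Sigma_n^{-1/2}(\widehat\alpha_{B,n}-\alpha_{B,o})+U_n'\zeta_n\big\|=o_p(1). \tag{3.1}$$

*Hence, for any unit vectors $\gamma_n$,*

$$\sqrt n\,\gamma_n'\Sigma_n^{-1/2}(\widehat\alpha_{B,n}-\alpha_{B,o})\to_dN(0,1) \tag{3.2}$$

*if and only if the convergence in Assumption 3.6(i) holds for $a_n=U_n\gamma_n$. In particular, Assumption 3.6(i) implies* (3.2) *when $W_n$ and $\gamma_n$ are non-random.*

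**Remark 3.1.** Parts (a) and (b) are Theorem 3.3(a) and (b) of CL. Their proof ends by applying Assumption 3.6(i) to the same vector $U_n\gamma_n$; see their (A.84) and (A.87). If that assumption is read as covering this vector when $W_n$ is random, then (3.2) follows here for random $W_n$ too. If it is read as covering only non-random vectors, the original statement is false for some random $W_n$ (Section 4.2). The equivalence above delivers (3.2) whenever it is true under the stated conditions.

**Remark 3.2.** Part (c) is not in CL. When $\tau_n=\varsigma_n=\sqrt{k_n/n}$, the rate condition in (a) is $k_n=o(n^{1/3})$. The conditions that remain in (c), $\sqrt{k_n}\tau_n\to0$ and $\varsigma_n\tau_n=o(n^{-1/2})$, both reduce to $k_n=o(n^{1/2})$.

**Remark 3.3.** An estimated weighting matrix can be treated as non-random if it is accurate enough. Suppose that $\|G\|\le C$ and $\sqrt{k_n}\,\|W_n-W_n^*\|=o_p(1)$ for some non-random symmetric $W_n^*$. Then part (c) remains true. Moreover, in all three parts Assumption 3.6(i) implies (3.2), both for non-random $\gamma_n$ and for $\gamma_n=\Sigma_n^{1/2}c_n/\|\Sigma_n^{1/2}c_n\|$ with non-random $c_n\ne0$. Appendix B gives the proof.

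**Corollary 3.4** (*Moment selection*). *Suppose that the conditions of Theorem 3.3 hold, $B_0$ has bounded size, and $\tau_n=o(\min_{\ell\in B_1}|\beta_{o,\ell}|)$. Let $c_\ell$ be the vector that selects $\beta_\ell$ from $\alpha_B$. Suppose that* (3.2) *holds for $\gamma_n=\Sigma_n^{1/2}c_{\ell_n}/\|\Sigma_n^{1/2}c_{\ell_n}\|$ along every sequence $\ell_n\in B_0$, as it does under Assumption 3.6(i) if $W_n$ is non-random or as in Remark 3.3. Then $\Pr(\widehat A_n=A)\to1$.*

## 4. Examples: why two conditions must be made explicit

### 4.1. The parameter space

CL set $\mathcal B_\ell=\{\overline m_\ell(\theta):\theta\in\Theta\}$. In their linear instrumental variable model, a valid but irrelevant instrument has $\overline m_\ell(\theta)=0$ for all $\theta$, so $\mathcal B_\ell=\{0\}$. Then $\widehat\beta_{n,\ell}=0$ in every sample, which contradicts both asymptotic normality and consistent selection. Some interiority condition is therefore needed. The original proof uses one when it treats its perturbed estimator as feasible in their (A.46).

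### 4.2. The weighting matrix

Let $Z_i$ be i.i.d. $N((\theta_o,\theta_o)',I_2)$, let $m(Z,\theta)=Z-(\theta,\theta)'$ with $\Theta=R$, and let $D$ be empty. Let $W_n$ be diagonal, with weight 2 on the moment with the larger sample mean and weight 1 on the other. Assumptions 3.1–3.8 and the rate conditions hold with $\tau_n=\varsigma_n=n^{-1/2}$, and $\Sigma_n=5/9$. For every $n$, however, $\sqrt n(\widehat\theta_n-\theta_o)$ is distributed as

$$\tfrac23\max(N_1,N_2)+\tfrac13\min(N_1,N_2),$$

where $N_1$ and $N_2$ are independent standard normal variables. This law has mean $1/(3\sqrt\pi)\ne0$, so (3.2) fails.

## 5. Conclusion

Under the conditions of Section 3, the rate of convergence, super efficiency and linear expansion of the P-GMM estimator each follow from one comparison of criterion values. The expansion reduces asymptotic normality to a CLT for one linear combination of the sample moments. It also shows that, with a non-random weighting matrix, nonlinearity does not require the extra condition $\sqrt{k_n}\tau_n^2=o(n^{-1/2})$. As in CL, the results are pointwise, and we make no claim about uniformly valid inference after selection.

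## Appendix A. Proofs of main results

We drop the subscript $n$ from estimators and work on the event in Assumption 3.1(iii). On this event, the norm $\|\cdot\|_W$ of the inner product $\langle x,y\rangle_W\equiv x'W_ny$ is equivalent to $\|\cdot\|$, uniformly in $n$. Let $\widehat g\equiv\overline g_n(\widehat\alpha)$ and $\xi\equiv\overline g_n(\alpha_o)=\upsilon_n(\theta_o)$. By Assumption 3.2(i) or 3.3(i), $\|\xi\|=O_p(\tau_n)$. Set $L_n\equiv\sqrt{k_n}$ in cases (a) and (c), and $L_n\equiv0$ in case (b). In every case $L_n(\tau_n+b_n)=o_p(1)$.

We use two elementary facts. First, if $\alpha\in\Lambda_n$ and $\beta$ vanishes outside $T\subset D$, then (2.1) and the Cauchy–Schwarz inequality give

$$\|\widehat g\|_W^2-\|\overline g_n(\alpha)\|_W^2\le\sum_{\ell\in D}q_\ell\big(|\beta_\ell|-|\widehat\beta_\ell|\big)\le\|q_T\|\,\|\widehat\beta-\beta\|. \tag{A.1}$$

Second, under Assumption 3.2(ii) and (iv), the mean value theorem applied to each coordinate gives, for $\theta_1,\theta_2\in\mathcal N$,

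$$\|\overline m(\theta_1)-\overline m(\theta_2)-G(\theta_1-\theta_2)\|\le CL_n\max_{j=1,2}\|\theta_j-\theta_o\|\,\|\theta_1-\theta_2\|. \tag{A.2}$$

The same bound holds for the $S$ block with $\sqrt{k_0}$ in place of $L_n$. Under Assumption 3.8, (A.2) holds with $L_n=0$.

**Proof of Lemma 3.1.** Let $x\equiv\|\widehat g\|+\tau_n$. We first show that

$$\|\widehat\alpha-\alpha_o\|=O_p(x+L_nx^2). \tag{A.3}$$

In case (b) this is immediate from Assumption 3.3(ii).

In case (a), the first inequality in (A.1) at $\alpha_o$ gives $\|\widehat g\|_W^2\le\|\xi\|_W^2+C\sum_{\ell\in B_1}q_\ell=o_p(1)$. The vector $\widehat g-\upsilon_n(\widehat\theta)$ has blocks

$$\overline m_S(\widehat\theta)\qquad\text{and}\qquad[\overline m_D(\widehat\theta)-\overline m_D(\theta_o)]-(\widehat\beta-\beta_o).$$

By Assumption 3.1(ii) the first block is $o_p(1)$, so $\widehat\theta\to_p\theta_o$ by Assumption 3.1(i). Assumption 3.2(i) now makes both blocks $O_p(x)$. By (A.2) and Assumption 3.2(iii), the first block has norm at least $(C^{-1}-o_p(1))\|\widehat\theta-\theta_o\|$, so $\|\widehat\theta-\theta_o\|=O_p(x)$. The second block, (A.2) and $\|G\|\le C$ then give (A.3).

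Now apply (A.1) at $\alpha_o$ with $T=B_1$, and insert (A.3):

$$x^2=O_p\big(\tau_n^2+b_nx+b_nL_nx^2\big).$$

Since $b_nL_n=o_p(1)$, the last term is absorbed into the left side. Dividing by $x\ge\tau_n$ gives $x=O_p(\tau_n+b_n)$. Hence $L_nx=o_p(1)$, and (A.3) completes the proof. ■

**Proof of Theorem 3.2.** Replace $\widehat\beta_A$ by $0$ in $\widehat\alpha$. The new point lies in the product set $\Lambda_n$ because $\beta_{o,A}=0$, and its moment vector is at distance $\|\widehat\beta_A\|$ from $\widehat g$. The first inequality in (A.1), Lemma 3.1 and Assumption 3.4(i) give

$$\Big(\min_{\ell\in A}q_\ell\Big)\|\widehat\beta_A\|\le\sum_{\ell\in A}q_\ell|\widehat\beta_\ell|\le C\|\widehat\beta_A\|\big(2\|\widehat g\|+\|\widehat\beta_A\|\big)=O_p(\tau_n)\|\widehat\beta_A\|.$$

By Assumption 3.4(ii), this forces $\widehat\beta_A=0$ w.p.a.1. ■

**Proof of Theorem 3.3.** By Lemma 3.1 and Theorem 3.2, $\|\widehat g\|+\|\widehat\alpha-\alpha_o\|=O_p(\tau_n)$, and we may assume $\widehat\beta_A=0$. Write $\Gamma\equiv\Gamma_\alpha$. Assumption 3.6(iii) gives $\|y\|\le C\|\Gamma y\|_W$ for all $y$. Assumption 3.6(ii) places $W_n\Omega_nW_n$ between $C^{-1}W_n$ and $CW_n$, so

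$$C^{-1}(\Gamma'W_n\Gamma)^{-1}\le\Sigma_n\le C(\Gamma'W_n\Gamma)^{-1}. \tag{A.4}$$

By (2.2), $\eta\equiv\xi+\Gamma(\widetilde\alpha_B-\alpha_{B,o})$ is the residual from the $W_n$-orthogonal projection of $\xi$ on the range of $\Gamma$. Thus $\eta$ is orthogonal to that range, and both $\|\eta\|$ and $\|\widetilde\alpha-\alpha_o\|$ are $O_p(\tau_n)$. In particular, $\widetilde\alpha\in\Lambda_n$ w.p.a.1.

Let $h\equiv\widehat\alpha_B-\widetilde\alpha_B$ and $\widetilde g\equiv\overline g_n(\widetilde\alpha)$. Let $\widehat r$ and $\widetilde r$ be the values at $\widehat\theta$ and $\widetilde\theta$ of the linearization error

$$r(\theta)\equiv\overline m_n(\theta)-\overline m_n(\theta_o)-G(\theta-\theta_o).$$

Then $\widehat g=\eta+\Gamma h+\widehat r$ and $\widetilde g=\eta+\widetilde r$. Expand $\|\widehat g\|_W^2-\|\widetilde g\|_W^2=\langle\widehat g-\widetilde g,\widehat g+\widetilde g\rangle_W$ using $\langle\Gamma h,\eta\rangle_W=0$, and apply (A.1) at $\widetilde\alpha$ with $T=B$. This gives the key inequality

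$$\|\Gamma h\|_W^2+\langle\Gamma h,\ \widehat r+\widetilde r\rangle_W+\langle\widehat r-\widetilde r,\ \widehat g+\widetilde g\rangle_W\le\|q_B\|\,\|h\|. \tag{A.5}$$

To bound the two inner products, set

$$s\equiv n^{-1/2}+\|\Gamma h\|_W,\qquad\kappa\equiv\varsigma_n+L_n\|\widetilde\theta-\theta_o\|+L_n\|h\|.$$

Note that $\|h\|\le Cs$, and that $\kappa=O_p(\varsigma_n+L_n\tau_n)=o_p(1)$. An increment of $r$ is the increment of $\upsilon_n$ plus the vector bounded in (A.2). Apply Assumption 3.5 and (A.2) to each pair among $\widehat\theta$, $\widetilde\theta$ and $\theta_o$. Since $r(\theta_o)=0$ and $n^{-1/2}=O(\tau_n)$, we obtain

$$\|\widehat r-\widetilde r\|=O_p(\kappa s),\qquad\|\widehat r\|+\|\widetilde r\|=O_p(\kappa\tau_n).$$

It follows that $\|\widehat g+\widetilde g\|=O_p(\tau_n)$ and that both inner products in (A.5) are $O_p(\kappa\tau_ns)$. Therefore

$$\|\Gamma h\|_W^2=O_p\Big(s\,\big[\,\|q_B\|+\varsigma_n\tau_n+L_n\tau_n\|h\|+L_n\tau_n\|\widetilde\theta-\theta_o\|\,\big]\Big). \tag{A.6}$$

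Every term in the brackets is $o_p(s)$. The first two are $o_p(n^{-1/2})$ by hypothesis, and the third is $o(1)\|h\|$. The fourth is $o_p(n^{-1/2})$ in each case:

- In case (a), it is $O_p(\sqrt{k_n}\,\tau_n^2)$.
- In case (b), it is zero.
- In case (c), $\widetilde\alpha_B-\alpha_{B,o}$ has mean zero and variance $\Sigma_n/n$, which is at most $CI/n$ by (A.4). Since $d_\theta$ is fixed, $\|\widetilde\theta-\theta_o\|=O_p(n^{-1/2})$, and $L_n\tau_n\to0$.

Hence $\|\Gamma h\|_W=o_p(n^{-1/2}+\|\Gamma h\|_W)$, that is, $\|\Gamma h\|_W=o_p(n^{-1/2})$.

Finally, (A.4) gives $\|\Sigma_n^{-1/2}h\|\le C\|\Gamma h\|_W$, and (2.2) gives $\sqrt n\,\Sigma_n^{-1/2}(\widetilde\alpha_B-\alpha_{B,o})=-U_n'\zeta_n$. This proves (3.1). The left side of (3.2) thus equals $-(U_n\gamma_n)'\zeta_n+o_p(1)$, and the remaining claims follow from Slutsky's theorem and the symmetry of $N(0,1)$. ■

**Proof of Corollary 3.4.** Theorem 3.2 gives $A\subset\widehat A_n$ w.p.a.1. Lemma 3.1 gives $\min_{\ell\in B_1}|\widehat\beta_\ell|\ge\min_{\ell\in B_1}|\beta_{o,\ell}|-O_p(\tau_n)>0$ w.p.a.1. Let $\ell_n$ maximize $\Pr(\widehat\beta_\ell=0)$ over $B_0$. By (3.2), $\sqrt n\,\widehat\beta_{\ell_n}/\|\Sigma_n^{1/2}c_{\ell_n}\|\to_dN(0,1)$, so $\Pr(\widehat\beta_{\ell_n}=0)\to0$. A union bound over $B_0$ finishes the proof. ■

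## Appendix B. Estimated weighting matrices

**Proof of Remark 3.3.** Use a star for quantities computed from $W_n^*$. Because $\Gamma_\alpha$ is bounded, the eigenvalues of $\Gamma_\alpha'W_n\Gamma_\alpha$, $\Sigma_n$ and their starred versions lie in $[C^{-1},C]$ w.p.a.1.

Products of bounded matrices are Lipschitz in operator norm. So are inverses and square roots of symmetric matrices with spectrum in $[C^{-1},C]$. For the square root, let $v$ be a unit eigenvector of $P^{1/2}-Q^{1/2}$ whose eigenvalue $\mu$ has the largest modulus. Then $v'(P-Q)v=\mu\,v'(P^{1/2}+Q^{1/2})v$, so $|\mu|\le C\|P-Q\|$.

Consequently $M_n$ and $U_n\gamma_n$ differ from their non-random starred versions by $o_p(k_n^{-1/2})$. Since $\mathbb E\|\zeta_n\|^2=k_n$,

$$(U_n\gamma_n)'\zeta_n=(U_n^*\gamma_n^*)'\zeta_n+o_p(1),\qquad\|\widetilde\alpha-\widetilde\alpha^*\|=o_p(n^{-1/2}).$$

The first relation and Assumption 3.6(i) give the CLT required for (3.2). The second gives $\|\widetilde\theta-\theta_o\|=O_p(n^{-1/2})$, which is the only use of non-randomness in part (c). ■
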